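# How Many Voters Does It Take to Refute Euclidean Preferences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An election is $d$-Euclidean if its candidates and voters can be placed in $\mathbb R^d$ so that every voter ranks the candidates by distance. With $m$ candidates such an election has $O(m^{2d})$ distinct votes, so any larger election is refuted by counting. We ask whether forbidden substructures or reduction rules can improve on this bound, and we show that for every fixed $d\ge2$ they cannot. There are minimal non-$d$-Euclidean elections with $\Theta(m^{2d})$ votes. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no polynomial-time algorithm reduces every election to an equivalent one with $O(m)$ candidates and $O(m^{2d-\alpha})$ votes, for any $\alpha>0$. Two parties who share the ballots need $\Theta(m^{2d})$ bits of communication to decide whether the election is $d$-Euclidean. We also confirm a conjecture of Dvořák, Pokorný, Knop and Slávik: in the plane, their rule for deleting a copied tail block fails for blocks of four candidates.

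## 1 Introduction

A preference domain is easiest to work with when non-membership has small witnesses. An election that is not single-peaked, or not single-crossing, already fails on at most four of its votes [1, 4]. Euclidean preferences are different. For $d\ge2$ their recognition is $\exists\mathbb R$-complete, and no finite list of forbidden subelections describes them [15].

Dvořák, Pokorný, Knop and Slávik [9] showed that the planar case is nevertheless manageable on real data. Their two fastest tests look at three or four voters at a time and refute over 90% of the PrefLib instances they consider. Their reduction rules delete superfluous candidates. On the side of the voters, their integer program uses the classical bound on the number of distinct votes in a planar election, which is roughly $m^4/8$.

The gap between four voters and $m^4$ voters is wide, and it raises a question. *How many of the votes can be essential, and can reduction rules remove voters as they remove candidates?* An embedding of the candidates has only $2m$ coordinates, so one might expect far fewer than $m^4$ votes to matter. We show that the counting bound is the truth up to a constant factor, in every dimension $d\ge 2$.

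### 1.1 Related Work

The maximum number of votes in a $d$-Euclidean election was determined by Bennett and Hays [2] and by Good and Tideman [11]. Small non-Euclidean elections were studied in [3, 5], and Escoffier, Spanjaard and Tydrichová [10] gave an earlier recognition heuristic. Chen, Pruhs and Woeginger [7] constructed voter-minimal non-1-Euclidean elections with $m/2$ votes.

The closest result is that of Peters [15]. His reduction represents each of $m/2$ hyperplanes by a pair of candidates and each prescribed cell by a vote. Its yes-instances have $O(m^d)$ votes, so it cannot produce minimal obstructions beyond the square root of the counting bound. We are not aware of earlier lower bounds on kernels for this problem.

We use Peters's pairs as a tool. Our Lemma 2 adapts the technique of Mnëv and Shor [17] for replacing a constructible point configuration by a generic one. A planar version of linear size is due to McDiarmid and Müller [14]. We need it in all dimensions, with control over where the auxiliary points and hyperplanes lie. Large minimal unsatisfiable formulas were constructed by Lee [13], and the limits of sparsifying formulas are due to Dell and van Melkebeek [8].

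### 1.2 Our contribution

Fix $d\ge2$. Our main technical result (Theorem 7) encodes CNF formulas with $n$ variables and clauses of width $2d$ as elections with $O(n)$ candidates. Each clause costs one vote and no candidates.

Three consequences follow. Minimal non-$d$-Euclidean elections with at most $m$ candidates can have $\Theta(m^{2d})$ votes (Theorem 8). The communication complexity of recognition is $\Theta(m^{2d})$ (Theorem 9). Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, the exponent $2d$ is optimal for polynomial-time reduction rules that output $O(m)$ candidates, even if the output is not a subelection (Theorem 11).

Finally, we show that a tail block of $d+2$ candidates cannot in general be deleted even when it has a copy (Proposition 12). For $d=2$ this was conjectured in [9].

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 shows how to force voters into prescribed positions, and Section 4 uses this to encode formulas. Section 5 treats forbidden substructures and communication, and Section 6 treats reduction rules. Open questions are in Section 7.

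## 2 Preliminaries

Throughout, $d\ge2$ is fixed and hidden constants depend only on $d$.

**Elections.** An *election* $(C,V)$ consists of a set $C$ of candidates and a set $V$ of distinct strict rankings of $C$, called *votes* or *voters*. A *subelection* is obtained by deleting votes and candidates and merging votes that become equal. The election is *$d$-Euclidean* if there is an *embedding* $\gamma\colon C\cup V\to\mathbb R^d$ such that $a\succ_v b$ implies $|\gamma(v)-\gamma(a)|<|\gamma(v)-\gamma(b)|$. This property passes to subelections. A *minimal obstruction* is a non-$d$-Euclidean election whose proper subelections are all $d$-Euclidean.

**Geometry.** For $c\in\mathbb R^d$ define the affine function
$$f_c(x)=|c|^2-2\langle c,x\rangle .$$
A voter at $x$ prefers $a$ to $b$ exactly when $f_a(x)<f_b(x)$. The two values agree on the *bisector* $\beta(a,b)$. The bisectors of $m$ candidates cut $\mathbb R^d$ into $O(m^{2d})$ regions. Hence the maximum number $\operatorname{ub}_d(m)$ of votes in a $d$-Euclidean election is $O(m^{2d})$.

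We write $\hat x=(1,x)$ and say that every positive multiple of $\hat x$ *represents* $x$. Affine functions on $\mathbb R^d$ are identified with linear functions on $\mathbb R^{d+1}$. The norm $\|g\|$ of a function or polynomial is the norm of its coefficient vector.

**Observation 1** (Peters [15]). *Suppose finitely many candidates are placed, $X\subseteq\mathbb R^d$ is bounded, and $g$ is a non-constant affine function. Two more candidates can be placed so that every $x\in X$ ranks them last and prefers the first of them exactly when $g(x)>0$.*

*Proof.* Take two mirror images in the hyperplane $g=0$, far enough out on a fixed normal line. ∎

**Tame numbers.** Our constructions depend on an integer $n\ge2$. A rational number is *tame* if its numerator and denominator are at most $n^{O(1)}$ in absolute value. Points, functions and matrices are tame if their entries are. A bounded number of arithmetic operations preserves tameness, and a nonzero tame number has absolute value at least $n^{-O(1)}$. In particular, a tame matrix of bounded size and full rank has a tame one-sided inverse.

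## 3 Pinning Voters

Strict rankings cannot fix the position of a voter exactly. They can, however, force a few voters to surround an exactly known point.

Let $Q$ be a finite set of points, and let $\mathcal G$ be a finite set of affine functions that do not vanish on $Q$. A *redrawing* assigns a point $q'$ to each $q\in Q$ and an affine function $g'$ to each $g\in\mathcal G$, so that $g'(q')$ always has the sign of $g(q)$.

**Lemma 2.** *Fix an open ball $S$ whose closure avoids the origin. Fix a closed ball $Z$ about the origin, of rational radius sufficiently small in terms of $S$. Let $P$ be a set of $O(n)$ tame points such that no line through a point of $P$ meets both $S$ and $Z$, and let $\delta>0$ be tame. In polynomial time one can compute a set $Q$ of $O(n)$ points, subsets $Q_p\subseteq Q$ for $p\in P$, and a set $\mathcal G$ of $O(n)$ non-constant affine functions with the following properties.*

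1. *No function of $\mathcal G$ vanishes at a point of $Q\cup Z$.*
2. *Each $Q_p$ lies within distance $\delta$ of $p$, and the other points of $Q$ lie in $S$.*
3. *For every redrawing there is an invertible linear map $T$ of $\mathbb R^{d+1}$ such that, for all $p\in P$, the vector $T\hat p$ is a nonnegative combination of the vectors $\widehat{q'}$ with $q\in Q_p$.*

*Proof.* **The frame.** Choose rational points $s_0,\dots,s_d\in S$ such that the vectors $s_i-s_0$ form a basis in which $s_0$ has positive coordinates. In the simplex $s_0\cdots s_d$, the origin then has a positive barycentric coordinate at $s_0$ and negative ones elsewhere. Let $b_i$ be a rational vector representing $s_i$, and let $z_0,\dots,z_d$ denote coordinates in the basis $b_0,\dots,b_d$. After scaling the $b_i$ and shrinking $Z$, we have
$$z_1<z_2<\dots<z_d<0<z_0\qquad\text{on } Z. \tag{1}$$
Every nonzero vector with nonnegative coordinates represents a point of $S$. Put $b_*=b_0+\dots+b_d$.

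**Constructing $P$.** Starting from $b_0,\dots,b_d,b_*$, we build a sequence of $O(n)$ tame vectors. A *step* appends a vector $p$ with $\operatorname{span}A\cap\operatorname{span}A'=\mathbb Rp$. Here $A$ and $A'$ are linearly independent sets of earlier vectors, and neither span may contain a vector representing a point of $Z$.

Write $[x]=b_0+\sum_i x_ib_i$ for a nonnegative integer vector $x\in\mathbb Z^d$. We use the following steps, in which $\xi,\upsilon\geq 0$ are integers.

| New vector | $A$ | $A'$ |
|---|---|---|
| $b_i+b_j$ | $b_i,\ b_j$ | $b_*$ and all $b_k$ with $k\ne i,j$ |
| $[\xi e_1+\xi e_j]$, $j\geq2$ | $[\xi e_1],\ b_j$ | $b_0,\ b_1+b_j$ |
| $[\xi e_j]$, $j\geq 2$ | $[\xi e_1+\xi e_j],\ b_1$ | $b_0,\ b_j$ |
| $[(\xi+\upsilon)e_1+\upsilon e_2]$ | $[\xi e_1],\ b_1+b_2$ | $[\upsilon e_2],\ b_1$ |
| $[(\xi+\upsilon)e_1]$ | $[(\xi+\upsilon)e_1+\upsilon e_2],\ b_2$ | $b_0,\ b_1$ |
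| $[\sum_{i\le j}x_ie_i]$, $j\geq 2$ | $[\sum_{i<j}x_ie_i],\ b_j$ | $[x_je_j],\ b_1,\dots,b_{j-1}$ |

Each span in the first row lies in a hyperplane $z_k=0$ or $z_i=z_j$. On each of the other spans, $z_0>0$ implies a fixed inequality of the form $z_k\ge0$ with $k\geq 1$, or of the form $z_1\ge z_j$ with $j\geq 2$. By (1), all the spans avoid $Z$.

These steps add integers. With $O(n)$ of them we obtain $[in^je_1]$ for all $i\le n$ and all $j$ below a suitable constant. Using base-$n$ digits, each tame $[x]$ that we need then costs $O(1)$ further steps.

Now let $p\in P$. The hypothesis implies $p\notin S$. Let $\tilde p$ be a nonzero multiple of $\hat p$ with tame integer coordinates $p_0,\dots,p_d$, where $p_0\ge0$. Suppose all entries of $x$ exceed $\max_i|p_i|$. Then $(1+p_0)[x]-\tilde p$ has the form $[x']$. The span of $[x]$ and $[x']$ corresponds to a line through $p$ and a point of $S$, so it avoids $Z$. Two of the three vectors $x$, $x+e_1$, $x+e_2$ give distinct lines. One more step therefore appends $\hat p$.

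**Surrounding the vectors.** For each vector $p$ of the sequence we define a set $Q_p$ near the point that $p$ represents, and we let $Q$ be the union of these sets. We prove by induction that, in any redrawing, $Tp$ is a nonnegative combination of the $\widehat{q'}$ with $q\in Q_p$.

For the frame vectors, $Q_p$ is just the represented point. Call these points $s_0,\dots,s_d,s_*$. Every partition of them into two nonempty parts, except $\{s_*\}$ against the rest, is cut out by an affine function. Put one function for each such partition into $\mathcal G$. They can be chosen nonzero at the origin, and hence on $Z$ when $Z$ is small.

In a redrawing, consider any nontrivial linear dependence among the $d+2$ vectors $\widehat{s_i'}$. A partition that separates its positive coefficients from its negative ones is cut out by no affine function. Only one partition is available for this. So the dependence has no zero coefficient, and the coefficient of $\widehat{s_*'}$ is opposite in sign to all others. Thus $\widehat{s_0'},\dots,\widehat{s_d'}$ form a basis and $\widehat{s_*'}=\sum_i\lambda_i\widehat{s_i'}$ with all $\lambda_i>0$. Define $Tb_i=\lambda_i\widehat{s_i'}$. Then $Tb_*=\widehat{s_*'}$, which starts the induction.

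Next let $p$ arise from $A$ and $A'$. Among the functions vanishing on $A$, those positive on $Z$ form a nonempty open set. Indeed, if $\pi$ is the point of the corresponding flat nearest to the origin, then $x\mapsto\langle\pi,\pi-x\rangle$ is such a function. The same holds for $A'$. The functions vanishing on $A$ and those vanishing on $A'$ together span the $d$-dimensional space of functions vanishing at $p$. So there are linearly independent tame functions $l_1,\dots,l_d$, positive on $Z$, such that each $l_i$ vanishes on a set $A_i\in\{A,A'\}$.

Write $p=\sum_{a\in A_i}\lambda_aa$. Choose a tame function $k_i$ with $k_i(a)=1$ if $\lambda_a\ge0$ and $k_i(a)=-1$ otherwise. Then $k_i(p)>0$. For small numbers $\theta\ll\theta'\ll\theta''$, add to $\mathcal G$ the functions
$$g_i^\pm=\pm l_i-\theta k_i\quad(1\le i\le d),\qquad g_0=l_1-\theta''k_1 .$$
They do not vanish on $Z$. For $\omega\in\{+,-\}^d$ let $q_\omega$ be the point with $l_i(q_\omega)=\omega_i\theta'$ for all $i$, and let $Q_p$ consist of these $2^d$ points. Then
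$$g_i^{\omega_i}(q_\omega)>0>g_i^{-\omega_i}(q_\omega)\qquad\text{and}\qquad g_0(q_\omega)<0 .$$
Suppose the radii of all earlier sets $Q_a$ are much smaller than $\theta$. Then $g_i^\pm$ has sign $-k_i(a)$ throughout $Q_a$, for each $a\in A_i$. Likewise $g_0$ has sign $-k_1(a)$ throughout $Q_a$ for $a\in A_1$.

By induction, the redrawn functions have these same signs at $Ta$. By linearity, all $2d+1$ redrawn functions are negative at $Tp$. Define $L\colon\mathbb R^{d+1}\to\mathbb R^d$ by
$$L_i=\bigl|(g_i^-)'(Tp)\bigr|\,(g_i^+)'-\bigl|(g_i^+)'(Tp)\bigr|\,(g_i^-)'.$$
Then $L(Tp)=0$, and $L(\widehat{q'_\omega})$ lies in the open orthant $\omega$. A set that meets every open orthant spans $\mathbb R^d$ and has $0$ in its convex hull. Hence $\ker L=\mathbb R\,Tp$, and some convex combination $y$ of the $\widehat{q'_\omega}$ lies in this kernel. Since $g_0'$ is negative at both $y$ and $Tp$, these vectors are positive multiples of each other. This completes the induction.

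The vectors of the sequence and the functions $l_i,k_i$ are tame, so each "$\ll$" needs only a ratio of $n^{O(1)}$. We let the scales grow geometrically along the sequence and end low enough for property 2. They have $O(n\log n)$ bits. Finally, a small change of the constant terms removes any zeros on $Q$ and preserves all other signs on $Q\cup Z$. ∎

## 4 Encoding Formulas

In the plane, the idea is as follows. Two groups of $n$ candidates on a line can have $n^2$ equally spaced bisectors. Three such families of parallel bisectors can meet in $n^4$ triple points. We let a candidate choose between two nearby positions, which opens each triple point into a tiny triangle. A vote that fits only inside this triangle prescribes its orientation, and this will express a clause. Pinned voters will leave the candidates no other freedom.

### 4.1 Hubs and marks

Nothing in this subsection depends on $n$. Let $u_k=e_k$ for $1\le k\le d$, and let $u_0=-(e_1+\dots+e_d)$. We fix the following rational points, called *hubs*:

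- the *cluster hubs* $\pm R_ku_k$ for $0\le k\le d$, where $R_k>0$;
- a translate $K$ of the grid $\{0,\dots,4\}^d$;
- two *anchors* $r$ and $s$.

The only polynomial of degree at most four that vanishes on $K$ is zero.

A *wall* is either the bisector of a pair of hubs, or the hyperplane through a cluster hub $\pm R_ku_k$ perpendicular to $u_k$. We choose the $R_k$, the translate, $s$ and $r$ generically, in this order. Then the only walls through the origin are the $d+1$ bisectors $\beta(R_ku_k,-R_ku_k)$. Moreover, the bisector of a pair containing an anchor coincides with no other wall.

For each hub $h\ne r$, choose affinely independent rational *marks* $\zeta_1,\dots,\zeta_d\in\beta(h,r)$. If also $h\ne s$, add the mark $\zeta_0$ at which the line through $h$ and $\zeta_1$ meets $\beta(h,s)$. Let $M_h$ be the hyperplane through $h,\zeta_1,\dots,\zeta_{d-1}$. The *anchor of a mark* is $s$ for $\zeta_0$ and $r$ otherwise.

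Central projection from $h$ is a projective isomorphism between the two bisectors. So for a generic choice, each mark lies on exactly one wall and $M_h$ avoids the origin. In particular, $\zeta_0,\dots,\zeta_d$ are affinely independent and $\zeta_0,\dots,\zeta_{d-1}$ span $M_h$. For a cluster hub $h=\pm R_ku_k$, the hyperplane $M_h$ is not parallel to $u_k$. Let $w_h$ be its normal vector with $\langle w_h,u_k\rangle=-2$.

Choose an open ball $S$ whose closure meets no wall and no line joining the origin to a mark. Choose $Z$ small enough for Lemma 2, and so that it meets only the walls through the origin. By compactness we may also assume that no line meets $S$, $Z$ and a fixed small neighbourhood of a mark.

### 4.2 Candidates and states

We use parameters $\rho\gg\varepsilon\gg\eta\gg\delta$, each sufficiently small in terms of the earlier ones. The first is a rational constant, and the others are negative powers of $n$. Constants hidden in $O(\rho)$ do not depend on $\rho$. Put $N=2n+2$, $B=dN$ and $\tau=\rho/B^2$.

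The *core* candidates are one candidate at each hub in $K\cup\{r,s\}$, together with the following *clusters*:
$$a^+_{k,i}=(R_k+2\tau i)\,u_k,\qquad a^-_{k,j}=(-R_k+2\tau Bj)\,u_k\qquad(1\le k\le d,\ \ 0\le i,j<N),$$
$$a^+_{0,i}=(R_0-2\tau i/d)\,u_0,\qquad a^-_{0,j}=(-R_0-2\tau Bj/d)\,u_0\qquad(0\le i,j<B).$$
We call these positions the *base layout*. Every candidate lies within $O(\rho)$ of its hub. The bisector of $a^+_{k,i}$ and $a^-_{k,j}$ is
$$x_k=\tau(i+Bj)\quad\text{for }k\ge1,\qquad x_1+\dots+x_d=\tau(i+Bj)\quad\text{for }k=0. \tag{2}$$

Each core candidate has one or two permitted *values*. The $2d$ clusters with $k\ge1$ are the *literal clusters*. Each contains one candidate for each of the $2n$ literals over $n$ variables, with values $\{0,1\}$. It also contains one *dummy* of value $0$ and one of value $-1$. The candidates $a^+_{0,i}$ have value $-\frac12$, and all remaining core candidates have value $0$.

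A *state* $\sigma$ selects a value $\sigma(c)$ for every core candidate. It moves a cluster candidate $c$ with hub $h$ to
$$c^\sigma=c+\varepsilon\,\sigma(c)\,w_h$$
and leaves the other candidates in place. Thus every core candidate has one or two *positions*.

**Test points.** Let $c\ne r$ be a core candidate with hub $h$. If $c$ has one position, we use all marks of $h$. If it has two, we use $\zeta_0,\dots,\zeta_{d-1}$. For each such mark $\zeta$, with anchor $a$, the *test point* $z$ is the point nearest to $\zeta$ that is equidistant from $a$ and all positions of $c$. Its *direction* is $\nu=a-h$.

The points equidistant from two positions of $c$ form the hyperplane $\langle w_h,x-c\rangle=\varepsilon|w_h|^2/2$. It equals $M_h$ when $(c,\varepsilon)=(h,0)$, and $M_h$ crosses $\beta(h,a)$ transversally. So in both cases $z$ is a smooth function of $(c,\varepsilon)$ near $(h,0)$, and $|z-\zeta|=O(\rho)$. The test points of $c$ are therefore affinely independent. They are tame and do not depend on $\eta$.

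Let $P$ be the set of all points $z\pm\eta\nu$.

**Lemma 3.** *All points of $S$ induce one and the same strict ranking of the core in all states. For each $p\in P$, the same is true of the points within distance $\delta$ of $p$. In the notation above, $c$ precedes $a$ at $z-\eta\nu$ and follows $a$ at $z+\eta\nu$.*

*Proof.* Consider the base layout. The bisector of two candidates with different hubs is close to the wall of these hubs. Two candidates in one cluster are at distance $\Omega(\tau)$, and their bisector is close to the wall through their hub. Hence all differences $f_c-f_{c'}$ have absolute value $\Omega(\tau)$ on $S$. A state changes them by $O(\varepsilon)$, which proves the first claim.

Let $z^\circ$ be the value of the function $z$ at $\varepsilon=0$. The mark lies on only one wall, so a tie at $z^\circ$ in the base layout must be between $a$ and a candidate $c'$ with hub $h$. If $c'\ne c$, then $c'$ would also tie with $c$, which we have just excluded. So $c$ and $a$ form the only tie.

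The other differences at $z^\circ$ are nonzero tame numbers that do not depend on $\varepsilon$. Their signs therefore survive changes of size $O(\varepsilon)$. Finally, in every state,
$$(f_{c^\sigma}-f_a)(z\pm\eta\nu)=\pm2\eta\langle a-c^\sigma,a-h\rangle .$$
The inner product is bounded below by a positive constant, and $\delta\ll\eta$. ∎

**Sites.** A *tuple* $t$ consists of one candidate from each literal cluster, say $a^+_{k,i_k}$ and $a^-_{k,j_k}$ for $1\le k\le d$. Its *score* $\sigma(t)$ is the sum of their values, which is an integer. Put $i_0=\sum_ki_k$ and $j_0=\sum_kj_k$, both less than $B$. The *site* of $t$ is the point $x_t$ with coordinates $\tau(i_k+Bj_k)$.

The site lies within $O(\rho)$ of the origin. By (2) and the choice of $Z$, the only ties at $x_t$ in the base layout are the $d+1$ pairs $a^+_{k,i_k},a^-_{k,j_k}$ for $0\le k\le d$. Let $v_t^+$ be the ranking at $x_t$ with every tie broken in favour of $a^+$. Let $v_t^-$ be the ranking with every tie broken in favour of $a^-$.

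**Lemma 4.** *In every state $\sigma$, the bisectors of these $d+1$ pairs bound a nondegenerate simplex contained in $Z$. Its interior points induce $v_t^+$ if $\sigma(t)\ge1$, and $v_t^-$ if $\sigma(t)\le0$.*

*Proof.* Write $a^\pm$ for the $k$-th pair, and let $G_k=f_{(a^-)^\sigma}-f_{(a^+)^\sigma}$. In the base layout this difference equals $(4R_k+O(\rho))\langle u_k,x-x_t\rangle$. Moving a candidate $c$ with hub $h=\pm R_ku_k$ adds
$$2\varepsilon\sigma(c)\langle w_h,c-x\rangle+\varepsilon^2\sigma(c)^2|w_h|^2$$
to $f_c(x)$, and $\langle w_h,h\rangle=\mp2R_k$. Consequently, as a function of $y$, the quotient $G_k(x_t+\varepsilon y)/(4R_k\varepsilon)$ has coefficients within $O(\rho)$ of those of
$$\ell_k(y)=\langle u_k,y\rangle+\sigma(a^+)+\sigma(a^-).$$
The $\ell_k$ sum to the nonzero constant $\sigma(t)-\frac12$, and any $d$ of the $u_k$ are independent. So the hyperplanes $\ell_k=0$ bound a nondegenerate simplex, inside which every $\ell_k$ has the sign of $\sigma(t)-\frac12$.

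Only finitely many systems $(\ell_k)$ occur. For small $\rho$, the same conclusion thus holds for the $G_k$, with a simplex within $O(\varepsilon)$ of $x_t$. All other differences at $x_t$ in the base layout are nonzero tame numbers independent of $\varepsilon$. They keep their signs on this simplex. ∎

### 4.3 The election

Apply Lemma 2 to $P$ to obtain $Q$ and $\mathcal G$. The candidate set $C$ consists of the core and a pair $c_g^+,c_g^-$ for each $g\in\mathcal G$. So $|C|=O(n)$. Every vote lists the core first and then the pairs, in a fixed order.

- The vote of a point $q\in Q$ ranks the core as in Lemma 3. It prefers $c_g^+$ to $c_g^-$ exactly when $g(q)>0$. Let $V_Q$ be the set of these votes.
- The rankings $v_t^\pm$ are extended to $C$ by preferring $c_g^+$ to $c_g^-$ exactly when $g$ is positive on $Z$.

The next lemma says that every embedding of $(C,V_Q)$ is close to a state, after a change of coordinates. Put $\varphi_c^\sigma=f_{c^\sigma}-f_r$, and omit $\sigma$ when $c$ has one position. We write $O^*(\eta)$ for a quantity of size at most $\eta\,n^{O(1)}$, where the exponent does not depend on the choice of $\eta$.

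**Lemma 5.** *For every embedding $\gamma$ of $(C,V_Q)$ there are an invertible linear map $T$, a number $\lambda>0$ and a state $\sigma$ such that, for every core candidate $c$, the function*
$$\psi_c=\lambda\,(f_{\gamma(c)}-f_{\gamma(r)})\circ T$$
*satisfies $\psi_c=\varphi_c^\sigma+O^*(\eta)$.*

*Proof.* Let $q'$ be the position of the vote of $q$, and let $g'=f_{\gamma(c_g^-)}-f_{\gamma(c_g^+)}$. This is a redrawing, so Lemma 2 provides $T$. For $p\in P$, all points of $Q_p$ rank the core as $p$ does. By property 3, the numbers $\psi_c(p)$ are ordered according to this ranking.

For a test point $z$ of $c$, with anchor $a$ and direction $\nu$, it follows that $\psi_c-\psi_a$ is negative at $z-\eta\nu$ and positive at $z+\eta\nu$. Hence
$$|(\psi_c-\psi_a)(z)|=O(\eta)\,\|\psi_c-\psi_a\|,\qquad\text{while}\qquad(\varphi_c^\sigma-\varphi_a)(z)=0\ \text{ in every state}. \tag{3}$$

*The anchors.* We have $\psi_r=\varphi_r=0$ and $\psi_s\ne0$. Choose $\lambda$ so that $\|\psi_s\|=\|\varphi_s\|$. The $d$ test points of $s$ span the hyperplane $\varphi_s=0$, so (3) gives $\psi_s=\pm\varphi_s+O^*(\eta)$. Both functions increase in direction $\nu$, so the sign is $+$.

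*Candidates with one position.* Let $c\neq r,s$ be such a candidate. By (3), the function $\psi_c-\varphi_c$ has size $O^*(\eta)(1+\|\psi_c\|)$ at $d+1$ affinely independent tame points. Its norm obeys the same bound. For small $\eta$ this gives $\psi_c=\varphi_c+O^*(\eta)$.

*Candidates with two positions.* Let $c$ have positions $c^0$ and $c^1$, with corresponding functions $\varphi^0$ and $\varphi^1$. Its $d$ test points span the hyperplane on which $\varphi^1-\varphi^0$ vanishes. The same argument gives a real number $\xi$ with
$$\psi_c=\varphi^0+\xi(\varphi^1-\varphi^0)+O^*(\eta)(1+|\xi|). \tag{4}$$
It remains to show that $\xi$ is close to $0$ or $1$. The reason is that the functions $f_x$ form a paraboloid, and a line meets a paraboloid at most twice.

For an affine function $\varphi$, write $\varphi+f_r=\mu_0+\langle\mu,\cdot\rangle$ and put $\Pi(\varphi)=4\mu_0-|\mu|^2$. The zeros of $\Pi$ are exactly the functions $f_x-f_r$. All the $\psi_c$ lie on the image of this quadric under an invertible affine map. So some polynomial $\Pi'$ of degree two and norm one vanishes at all of them. For $c\in K$ we get $\Pi'(\varphi_c)=O^*(\eta)$.

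Suppose a polynomial of degree at most two vanishes at $\varphi_c$ for all $c\in K$. Substituting $f_x-f_r$ yields a polynomial in $x$ of degree at most four that vanishes on $K$, and hence everywhere. The original polynomial is therefore a multiple of $\Pi$. Thus evaluation at these fixed points has kernel $\mathbb R\Pi$. It follows that $\Pi'=\kappa\Pi+O^*(\eta)$, with $|\kappa|$ bounded below by a positive constant.

Combining this with $\Pi'(\psi_c)=0$ and (4), we obtain
$$4\,|c^1-c^0|^2\,\xi(1-\xi)=\Pi\bigl(\varphi^0+\xi(\varphi^1-\varphi^0)\bigr)=O^*(\eta)(1+|\xi|)^2 .$$
The factor $|c^1-c^0|^2=\varepsilon^2|w_h|^2$ is tame, nonzero and independent of $\eta$. So for small $\eta$, the number $\xi$ is within $O^*(\eta)$ of $0$ or $1$. Let $\sigma(c)$ be that value. ∎

**Proposition 6.** *Let $W^+$ and $W^-$ be sets of tuples. The election with candidates $C$ and votes*
$$V_Q\cup\{v_t^+:t\in W^+\}\cup\{v_t^-:t\in W^-\}$$
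*is $d$-Euclidean if and only if some state has $\sigma(t)\ge1$ for all $t\in W^+$ and $\sigma(t)\le0$ for all $t\in W^-$.*

*Proof.* Suppose such a state exists, and place the core accordingly. Put the vote of each $q\in Q$ at $q$, and each $v_t^\pm$ inside its simplex from Lemma 4. Then add the pairs one at a time using Observation 1. By Lemmas 2–4 this is an embedding.

Conversely, let $\gamma$ be an embedding, and take $T$ and $\sigma$ from Lemma 5. Suppose that $t\in W^+$ and $\sigma(t)\le0$. By Lemma 4, the set $\{G_0\le0,\dots,G_d\le0\}$ is a nondegenerate simplex in $Z$. Let $H$ be whichever of $\pm\varphi_s$ is positive on $Z$. The $-G_k$ are positive multiples of the barycentric coordinates of the simplex, and $H$ is positive at its vertices. So the $G_k$ form a basis of the affine functions, and
$$H+\sum_k\mu_kG_k=0\qquad\text{with all }\mu_k>0 .$$
All these objects are tame and independent of $\eta$. Replace every $\varphi_c^\sigma$ by $\psi_c$, obtaining $H'$ and $G_k'$. By Lemma 5, for small $\eta$ we still have $H'+\sum_k\mu'_kG'_k=0$ with all $\mu'_k>0$.

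However, the vote $v_t^+$ makes $H'$ and all $G_k'$ positive at the vector $T^{-1}\widehat{\gamma(v_t^+)}$. This is a contradiction. The case $t\in W^-$ is the same with $-G_k$ in place of $G_k$. ∎

**Theorem 7.** *Fix $d\ge2$. Given $n$, one can compute in time polynomial in $n$ a set $C$ of $O(n)$ candidates, a set $V_0$ of $O(n)$ votes, and a vote $v(D)$ for every clause $D$ with at most $2d$ literals over $n$ variables, with the following property. For every set $\Phi$ of such clauses, the election*
$$E(\Phi)=\bigl(C,\ V_0\cup\{v(D):D\in\Phi\}\bigr)$$
*is $d$-Euclidean if and only if $\Phi$ is satisfiable.*

*Proof.* Number the literal clusters $1,\dots,2d$. For every variable $x$ and all clusters $k\ne l$, consider the candidate of $x$ in cluster $k$ and the candidate of $\neg x$ in cluster $l$. Complete them to a tuple $t$ using dummies of value $0$. Complete them also to a tuple $t'$ using one dummy of value $-1$ and otherwise dummies of value $0$. The conditions $\sigma(t)\ge1$ and $\sigma(t')\le0$ say that the two values sum to one.

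Let $V_0$ consist of $V_Q$ and all these votes $v_t^+$ and $v_{t'}^-$. There are at least three literal clusters, so the conditions force all candidates of a literal to have the same value. The states that satisfy them thus correspond exactly to truth assignments.

For a clause $D$, form a tuple $t$ by taking its $j$-th literal from cluster $j$ and filling up with dummies of value $0$. Put $v(D)=v_t^+$. Then $\sigma(t)\ge1$ exactly when $D$ is satisfied, and Proposition 6 applies. ∎

## 5 Large Forbidden Substructures

We apply Theorem 7 to a simple family of formulas, in the spirit of Lee [13]. Take variables $x_{j,i}$ for $j\in[2d]$ and $i\in[n]$, and auxiliary variables $y_{j,0},\dots,y_{j,n}$. Let $\Phi_0$ consist of the clauses
$$y_{j,0},\qquad \neg y_{j,i-1}\vee x_{j,i}\vee y_{j,i},\qquad \neg y_{j,n}.$$
They can be satisfied exactly when, for each $j$, some $x_{j,i}$ is true. For $\mathbf i\in[n]^{2d}$ let $D_{\mathbf i}=\bigvee_j\neg x_{j,i_j}$. For $X\subseteq[n]^{2d}$ let $E_X=E(\Phi_0\cup\{D_{\mathbf i}:\mathbf i\in X\})$. This election has $O(n)$ candidates, and
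$$E_X\text{ is }d\text{-Euclidean}\iff X\ne[n]^{2d}. \tag{5}$$

**Theorem 8.** *For fixed $d\ge2$, the largest number of votes in a minimal obstruction with at most $m$ candidates is $\Theta(m^{2d})$.*

*Proof.* Deleting one vote from a minimal obstruction leaves a $d$-Euclidean election. So it has at most $\operatorname{ub}_d(m)+1$ votes.

For the lower bound, let $X=[n]^{2d}$, with $n=\Omega(m)$ chosen so that $E_X$ has at most $m$ candidates. By (5), the election $E_X$ contains a minimal obstruction $F$. For each $\mathbf i$, the election $E_{X\setminus\{\mathbf i\}}$ is $d$-Euclidean and so does not contain $F$. Hence some vote of $F$ is the restriction of $v(D_{\mathbf i})$ and of no vote of $E_{X\setminus\{\mathbf i\}}$. These $n^{2d}$ votes are distinct. ∎

In particular, a test for planar elections that only examines subelections with $o(m^4)$ voters is incomplete, even if it decides each of them exactly. The next result shows that summarising the ballots in some other way does not help.

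**Theorem 9.** *Fix $d\ge2$. Two parties hold sets of votes $V_1$ and $V_2$ over the same $m$ candidates. Deciding whether $V_1\cup V_2$ is $d$-Euclidean takes $\Theta(m^{2d})$ bits of communication, both deterministically and with bounded-error randomisation.*

*Proof.* Deciding whether two subsets of a $U$-element set intersect needs $\Omega(U)$ bits, even with randomisation [12]. Given $Y_1,Y_2\subseteq[n]^{2d}$, party $j$ takes the votes of $E_{X_j}$, where $X_j$ is the complement of $Y_j$. By (5), the union is $d$-Euclidean exactly when $Y_1\cap Y_2\ne\emptyset$. Appending unanimously last candidates brings their number to $m$ without changing the answer. This proves the lower bound.

For the upper bound, place the candidates, and consider the matrix whose rows are the functions $f_a-f_b$ and the constant function $1$. A ranking occurs nowhere exactly when the functions it requires to be positive, together with $1$, have a nontrivial nonnegative dependence. So the set of rankings that occur is determined by the signs of the minors of this matrix.

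These minors are $m^{O(1)}$ polynomials of bounded degree in $dm$ variables, so they have $m^{O(m)}$ sign patterns [16]. There are thus at most $m^{O(m)}2^{\operatorname{ub}_d(m)}$ $d$-Euclidean elections on the given candidates. The first party either names hers or reports that it is not $d$-Euclidean. ∎

## 6 Limits of Reduction Rules

### 6.1 Reducing the number of voters

Two elections are *equivalent* if both or neither are $d$-Euclidean. We use the following theorem of Dell and van Melkebeek [8]. Let $k\ge3$ and $\alpha>0$. If satisfiability of $k$-CNF formulas with $n$ variables reduces in polynomial time to instances of some problem with $O(n^{k-\alpha})$ bits, then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

Writing down a vote takes about $m\log m$ bits, so a direct application would lose a factor $m$ in the number of votes. A spanning tree avoids this loss.

**Lemma 10.** *Given an election with $m$ candidates and $\ell\geq 1$ votes, one can in polynomial time either certify that it is not $d$-Euclidean or encode it in $O(m^2\ell^{1-1/d}\log m)$ bits.*

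*Proof.* By a theorem of Chazelle and Welzl [6], any $\ell$ points in $\mathbb R^d$ have a spanning tree such that every hyperplane avoiding the points crosses $O(\ell^{1-1/d})$ of its edges. In an embedding, the swap distance of two votes is the number of bisectors separating them. So the votes of a $d$-Euclidean election have a spanning tree of total swap distance $O(m^2\ell^{1-1/d})$.

Compute a minimum spanning tree of the votes under swap distance, and reject if its weight exceeds this bound. Otherwise write down the root vote, the shape of the tree, and the adjacent swaps along each edge. Every edge has at least one swap, and each swap costs $O(\log m)$ bits. ∎

**Theorem 11.** *Fix $d\ge2$. In polynomial time, an election with $m$ candidates can be refuted or encoded in $O(m^{2d}\log m)$ bits. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, there is no $\alpha>0$ for which a polynomial-time algorithm maps every election with $m$ candidates to either of the following:*

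1. *an instance of some fixed decision problem that has the same answer and $O(m^{2d-\alpha})$ bits;*
2. *an equivalent election with $O(m)$ candidates and $O(m^{2d-\alpha})$ votes.*

*Proof.* For the first claim, reject if there are more than $\operatorname{ub}_d(m)$ votes, and otherwise apply Lemma 10.

An algorithm of type 1, composed with Theorem 7, compresses $2d$-CNF formulas with $n$ variables to $O(n^{2d-\alpha})$ bits. This implies $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

Given an algorithm of type 2, we may assume $\alpha\le1$. Apply Lemma 10 to its output, and return a fixed no-instance in case of rejection. Since
$$2+(2d-\alpha)(1-1/d)\le 2d-\alpha/2,$$
the result has $O(m^{2d-\alpha/3})$ bits. This is an algorithm of type 1. ∎

### 6.2 Removing tail blocks

A *tail block* is a set of candidates that occupies the last positions of every vote. A disjoint set is a *copy* of it if, under some fixed bijection, every vote orders the two sets alike. In the plane, a tail block of at most three candidates that has a copy can be deleted without changing the answer [9]. The authors of [9] show that this fails for seven candidates and conjecture that three is the limit. They also note that the rule extends to $d+1$ candidates in dimension $d$. We show that $d+1$ is optimal.

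**Proposition 12.** *For every $d\geq 2$ there is a $d$-Euclidean election with $d+2$ candidates that ceases to be $d$-Euclidean when a copy of it is appended as a tail block.*

*Proof.* Place $a_0,\dots,a_d$ at the vertices of a regular simplex and $o$ at its centre. The bisectors $\beta(o,a_i)$ bound a simplex around $o$. So for every proper subset $I\subsetneq\{0,\dots,d\}$, some voter position prefers exactly the $a_i$ with $i\in I$ to $o$. Take one such vote for each $I$.

After the copy is appended, the tail block carries these same votes, and some candidate $e$ precedes its centre in all of them. We keep the names $o$ and $a_i$ for the candidates of the tail block. Suppose $\gamma$ is an embedding, and put $g_i=f_{\gamma(a_i)}-f_{\gamma(o)}$ and $g=f_{\gamma(e)}-f_{\gamma(o)}$. These $d+2$ affine functions satisfy a nontrivial relation
$$\lambda g+\sum_i\lambda_ig_i=0\qquad\text{with }\lambda\ge0 .$$
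Let $I=\{i:\lambda_i>0\}$. If $I$ is a proper subset, the left side is negative at the voter chosen for $I$. Otherwise it is positive at $\gamma(o)$, where each function equals a squared distance. Both cases are impossible. ∎

In the plane one may take the seven votes $oabc$, $aobc$, $boac$, $coab$, $aboc$, $acob$, $bcoa$.

## 7 Conclusion

Real elections are usually refuted by a handful of voters. In the worst case, for every fixed $d\ge2$, a refutation needs a constant fraction of the largest number of votes that a $d$-Euclidean election can have.

The fraction given by our construction is small. How close to $\operatorname{ub}_d(m)$ can a minimal obstruction come? Can the factor $\log m$ in Theorem 11 be removed in polynomial time?

Finally, Theorem 7 rules out recognition in time $2^{o(m)}$ under the Exponential Time Hypothesis, whereas the number of sign patterns in the proof of Theorem 9 is $m^{O(m)}$. Our candidates choose between only two positions. Can they be made to choose among polynomially many, so as to rule out time $m^{o(m)}$?
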